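# Locality in Hierarchical Tensor Factorization and Deep Convolutional Networks: A Hurwitz–Radon Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Low hierarchical tensor rank is commonly read as locality of the associated convolutional network. Yet rank $R$ permits any two inputs, however distant, to interact through $R$ directions. We ask how rich the interactions can be when an input has many partners. For all weights and all binary mode trees, under inputs with Gaussian noise, we prove that each input interacts with all but boundedly many others through at most $\kappa(R)\le 2\log_2R+2$ directions, up to small relative error. Here $\kappa(R)$ is the largest Hurwitz–Radon number of an integer up to $R$, and it is optimal for every $R$. Under weight sharing, the bound holds for every sufficiently distant pair. As an application, we determine the cost of a regularizer proposed for countering locality. Bringing it down to $\epsilon$ takes rank $\Theta(\epsilon^{-2})$ for one pair of inputs, but rank $2^{\Theta(\epsilon^{-2})}$ on average over the pairs of a sufficiently large input.

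## 1 Introduction

Hierarchical tensor factorization corresponds to deep convolutional networks with product pooling (Cohen et al., 2016). Razin et al. (2022) analyzed gradient flow over this model and identified a tendency towards low hierarchical tensor rank, which they interpreted as locality. To counter it, they proposed a regularizer that rewards the network when replacing one input patch rotates the gradient with respect to another.

There is a gap between these two notions of dependency. The rank concerns a region and its entire complement, while the regularizer concerns two patches. For a single pair, distance plays no role: a tensor of rank $R$ can couple the first input to the last through any matrix of rank $R$. If low rank enforces locality, the reason must be competition among pairs. We therefore ask: *through how many directions can an input interact with many others at once?*

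The answer turns out to be the Hurwitz–Radon number $\kappa(R)$, known from the composition of quadratic forms. For example, at width 512 an input may interact with a few partners through 512 directions, but with unboundedly many through only 18. For shallow tensor factorization the corresponding number is one, at every fixed width. These results hold for all weights, and hence throughout training. The number of directions is sharp. The bound on the number of exceptional partners comes from compactness and is not explicit.

Section 2 introduces the setting. Section 3 gives the main theorem, its tightness and its meaning for locality. Section 4 treats the regularizer. Related work and a summary follow in Sections 5 and 6, and complete proofs are in Appendix A.

## 2 Preliminaries: Hierarchical Tensor Rank and Pairwise Interactions

A non-zero tensor $\mathcal W\in\mathbb R^{D_1\times\cdots\times D_N}$, with $N\ge2$, defines the function
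$$f(x)=\langle x_1\otimes\cdots\otimes x_N,\mathcal W\rangle ,$$
where $x_n\in\mathbb R^{D_n}$ represents an input patch. A *mode tree* is a rooted tree with leaves $1,\dots,N$. Each node is identified with the set of leaves below it. The *matricization* according to $\nu\subset[N]$ arranges $\mathcal W$ as a matrix whose rows are indexed by the modes in $\nu$.

We say that $\mathcal W$ has *hierarchical tensor rank at most $R$* on a tree if its matricizations according to all nodes have rank at most $R$. This holds for any hierarchical tensor factorization with at most $R$ local components per node, that is, for any network of width $R$ (Razin et al., 2022, Lemma 1). We work with binary trees. Factorizations with larger pooling windows are covered as well, by grouping children under new nodes with identity weight matrices. The *tensor rank* of $\mathcal W$ is the least number of outer products that sum to it.

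**Definition 1.** For $i\ne j$, the *interaction matrix* is $H_{ij}(x):=\partial^2f/\partial x_i\partial x_j\in\mathbb R^{D_i\times D_j}$. For a non-zero matrix $H$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, padded by zeros, let $s_k(H):=\sigma_{k+1}/\sigma_1$. For random inputs, set
$$\Delta_k(i,j):=\mathbb E\,s_k(H_{ij}(x)).$$

The matrix $H_{ij}$ depends on neither $x_i$ nor $x_j$, is non-zero almost everywhere, and satisfies $\nabla_{x_i}f=H_{ij}x_j$. Its rank is the separation rank between $x_i$ and $x_j$ when the other inputs are held fixed. A small $\Delta_k(i,j)$ thus means that the pair typically interacts through at most $k$ directions.

We use the following classical result. Call a scalar multiple of an orthogonal matrix a *similarity*. For $m=2^{4a+b}c$, with $c$ odd and $0\le b\le3$, put $\rho(m):=8a+2^b$.

**Hurwitz–Radon theorem** (Radon, 1922; Hurwitz, 1923). *The largest dimension of a linear space of real $m\times m$ similarities is $\rho(m)$.*

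Define $\kappa(R):=\max_{m\le R}\rho(m)$. It is constant between consecutive powers of two, and is at most $2\log_2R+2$.

| $R$ | 1 | 2 | 4 | 8 | 16 | 32 | 64 | 128 | 256 | 512 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\kappa(R)$ | 1 | 2 | 4 | 8 | 9 | 10 | 12 | 16 | 17 | 18 |

## 3 Analysis: Most Pairs Interact Through Few Directions

### 3.1 Informal Overview

The gradient with respect to $x_i$ can be written as a product of matrices of size at most $R$, one for each of a sequence of partners. A long product of independent matrices can keep several directions at comparable scales only by acting on them almost as a similarity. Each factor is linear in an input that has a density. We should therefore find a whole linear space of similarities, whose dimension the Hurwitz–Radon theorem bounds.

The difficulty is that the factors are arbitrary. They may differ from one another, be singular, and degenerate as $N$ grows. The surviving directions may also be random. In $\prod_n(x_n)_1+\prod_n(x_n)_2$, for example, the dominant summand is selected by a random walk with mean zero, so there is no gap in growth rates to exploit.

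### 3.2 The Hurwitz–Radon Bound

**Theorem 1.** *For every $R\in\mathbb N$, $B\ge0$ and $\epsilon>0$ there is $M=M(R,B,\epsilon)$ with the following property. Let $\mathcal W\ne0$ have any order and any mode dimensions. Let the inputs $x_n\sim\mathcal N(a_n,I)$ be independent, with $\|a_n\|\le B$. Then, for every index $i$:*

1. *If $\mathcal W$ has hierarchical tensor rank at most $R$ on some binary mode tree, at most $M$ indices $j$ satisfy $\Delta_{\kappa(R)}(i,j)\ge\epsilon$.*
2. *If $\mathcal W$ has tensor rank at most $R$, at most $M$ indices $j$ satisfy $\Delta_1(i,j)\ge\epsilon$.*

*Proof sketch (proof in Appendix A.3).* If no $M$ existed, compactness would give an infinite chain of partners with rich interactions. In this limit, the inputs need not determine the direction of the partially contracted tensor, so we consider its conditional law. Resampling a far input barely changes that law. It also transforms the law by a map that is linear in the new input. We decompose the law into pieces carried by subspaces, and show that on each piece the normalized maps converge to a linear space of similarities. ∎

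Since $s_k$ is scale invariant, the theorem applies to any image with bounded patches after adding Gaussian noise of any fixed magnitude. By conditioning on the image, it also applies to every distribution of such images, however correlated their patches are. In that case the average of $\Delta_{\kappa(R)}(i,j)$ over $j$ is at most $\epsilon+M/(N-1)$.

Some noise is necessary. Let $f$ be a coordinate of the cyclic convolution of $x_1,\dots,x_N\in\mathbb R^R$. Its rank is at most $R$ on every tree, yet at one-hot inputs every $H_{ij}$ is a permutation matrix.

### 3.3 Tightness

**Proposition 1.** *Fix any binary mode tree over $[N]$, and let $D_1,\dots,D_N\ge R$. There is a tensor of hierarchical tensor rank at most $R$, an index $i$, and at least $\log_2N$ indices $j$, such that $H_{ij}(x)$ has $\kappa(R)$ equal non-zero singular values, and no others, for almost every $x$. If $R\le15$, this can be arranged for all pairs simultaneously.*

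*Proof sketch (proof in Appendix A.4).* Multiply Hurwitz–Radon matrices along a longest branch. For the second claim, multiply the inputs as real numbers, complex numbers, quaternions or octonions. ∎

Thus $\kappa(R)$ cannot be lowered on any family of trees of unbounded size. Comparison with the second part of Theorem 1 gives a depth separation. At bounded width, depth is needed for unboundedly many partners to interact with an input through even two directions.

### 3.4 Under Weight Sharing, the Bound Is Locality

In general the $M$ exceptional partners may lie anywhere. In a convolutional network they must be nearby.

**Corollary 1.** *Consider a factorization of width at most $R$, with non-zero end tensor, on the perfect binary tree that merges adjacent indices. Suppose that nodes in the same level share their weight matrix, and that the inputs are i.i.d. $\mathcal N(a,I)$ with $\|a\|\le B$. Then $\Delta_{\kappa(R)}(i,j)<\epsilon$ whenever $|i-j|\ge2M(R,B,\epsilon)$.*

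*Proof.* The smallest node containing $i$ and $j$ has more than $2M$ leaves, so its child containing $j$ has more than $M$. Weight sharing and commutativity of product pooling make $f$ invariant under automorphisms of the tree. Hence $\Delta_{\kappa(R)}(i,\cdot)$ is constant on that child, and Theorem 1 forces the constant to be below $\epsilon$. ∎

## 4 Countering Locality Requires Exponential Rank

In this section the inputs are standard Gaussian. For patches $i$ and $j$, the regularizer of Razin et al. (2022, Section 6.1) has expected value
$$\mathrm{Reg}(i,j):=\mathbb E\,\bigl|\cos\angle(H_{ij}x_j,\;H_{ij}x_j')\bigr|,$$
where $x_j'$ is an independent copy of $x_j$. Their Pathfinder experiments draw the pair uniformly, so we also consider the average $\overline{\mathrm{Reg}}$ over ordered pairs. Let
$$c_k:=\frac{\Gamma(k/2)}{\sqrt\pi\,\Gamma((k+1)/2)}=\Theta(k^{-1/2})$$
be the expected absolute cosine between independent uniform directions in $\mathbb R^k$. For a single pair, the least value of $\mathrm{Reg}(i,j)$ at rank $R$ is $c_R$ (Lemma 3). With many pairs, $R$ is replaced by its logarithm.

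**Theorem 2.** *Fix $R\ge2$ and a sequence of binary mode trees with $N\to\infty$, and let all mode dimensions be at least $R$. Let $r_N$ be the infimum of $\overline{\mathrm{Reg}}$ over non-zero tensors of hierarchical tensor rank at most $R$. Then*
$$\frac1{\sqrt{\pi\log_2(2R)}}\;\le\;c_{\kappa(R)}\;\le\;\liminf_{N\to\infty}r_N,\qquad r_N\le\frac3{\sqrt{\log_2R}}\quad\text{for all }N.$$
*Moreover, $r_N$ converges to $\frac2\pi$ for $2\le R\le3$, to $\frac4{3\pi}$ for $4\le R\le7$, and to $\frac{32}{35\pi}$ for $8\le R\le15$. Over tensors of tensor rank at most $R$, the infimum converges to $1$, the largest possible value.*

*Proof sketch (proof in Appendix A.5).* A rearrangement argument shows that, among matrices of rank at most $k$, equal singular values minimize the expected absolute cosine. Theorem 1 then gives the lower bounds. For the upper bound, multiply the inputs in a Clifford algebra and apply a random linear functional. ∎

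To reach $\overline{\mathrm{Reg}}\le\epsilon$ at all input sizes, rank $2^{\Theta(\epsilon^{-2})}$ is therefore necessary and sufficient. The regularizer was designed to promote high rank. In this limit it demands exponentially more than any one pair would suggest.

## 5 Related Work

Hierarchical tensor factorization is due to Hackbusch and Kühn (2009). Cohen and Shashua (2017) and Levine et al. (2018) related matricization ranks to dependencies between a region and its complement, and Razin et al. (2022) based their interpretation of locality on this relation. For a pair of inputs, that relation gives the bound $R$. We know of no earlier bound that improves on it for arbitrary weights.

Our proof draws on the theory of random matrix products. Conditional limit measures on projective space, and compactness of their stabilizers, come from Furstenberg (1963); see also Guivarc'h and Raugi (1985). The facts in Lemma 1 are classical (see Zimmer, 1984, Section 3.2). Goldsheid (2022) and Gorodetski and Kleptsyn (2022) treat non-stationary products. They prove growth for invertible matrices under a condition that excludes measures with deterministic images. Such conditions are unavailable for arbitrary weights, and our extremal examples violate them. Theorem 1 instead uses linearity in the inputs to bound what survives when contraction fails.

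The closest result on tensor networks is that of Wahl et al. (2012). They characterize the translation invariant matrix product states whose two ends stay entangled after optimally chosen measurements, and their criterion also involves maps proportional to isometries. Our setting has random real inputs, arbitrary trees and no invariance, and we determine how many directions persist.

Li et al. (2018) connected orthogonal tensors to the Hurwitz problem. The examples in Proposition 1 use the same classical multiplications. Theorem 1 shows that the Hurwitz–Radon obstruction constrains every tensor of low hierarchical tensor rank, with no orthogonality assumed.

## 6 Summary

Bounded hierarchical tensor rank implies a precise form of locality: an input has boundedly many partners with which it interacts through more than $\kappa(R)$ directions. This makes the regularizer of Razin et al. (2022) exponentially costly in rank on large inputs.

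The results concern exact rank and product pooling, and do not cover ReLU networks. Two quantitative questions remain open. One is the exact limit in Theorem 2 for $R\ge16$. The other is an explicit bound on $M$, which we expect to be large for wide networks on balanced trees.

## A Deferred Proofs

### A.1 Additional Notation

We write $\mathbb P(V)$ for the projective space of a finite-dimensional real space $V$, and use the same symbol for a non-zero vector and its direction. If $\lambda$ is a finite measure on $\mathbb P(V)$ and $T$ is a linear map with $\lambda$-null kernel, $T\lambda$ denotes the push-forward. Convergence of measures is weak convergence. A non-zero finite measure is *spread over* a subspace $E$ if it is carried by $E$ and gives zero mass to every proper subspace of $E$.

### A.2 Useful Lemmas

**Lemma 1** (classical).

(a) *Every finite measure $\mu$ on $\mathbb P(V)$ is uniquely a countable sum $\sum_{E\in\mathcal E}\mu_E$, over distinct subspaces, with $\mu_E$ spread over $E$.*

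(b) *If $\lambda$ is spread over $E$ and $T_n\to T\ne0$ as linear maps on $E$, then $T\lambda$ is spread over $TE$, and $T_n\lambda\to T\lambda$.*

(c) *If $\lambda$ is spread over $E$, then $E$ has an inner product for which every $S\in GL(E)$ with $S\lambda=\lambda$ is a similarity.*

*Proof.* (a) Proceed by increasing dimension $d$. Suppose the remaining measure vanishes on subspaces of dimension below $d$. Distinct $d$-dimensional subspaces then meet in null sets, so only countably many have positive mass. Subtract the restrictions to them and continue. For uniqueness, the restriction of $\mu$ to any subspace $F$ equals $\sum_{E\subset F}\mu_E$, which determines $\mu_F$ by induction on $\dim F$.

(b) The kernel of $T$, and preimages of proper subspaces of $TE$, are proper subspaces of $E$ and hence null. Off the kernel, $T_nz\to Tz$ projectively. Apply dominated convergence.

(c) The group $G=\{S:|\det S|=1,\ S\lambda=\lambda\}$ is closed by (b). If it were unbounded, some sequence $S_n/\|S_n\|$ would converge to a singular $T\ne0$ with $T\lambda=\lambda$. This is impossible, since $\lambda$ is spread over $E$. So $G$ is compact, and we average an inner product over it. ∎

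**Lemma 2** (rigidity). *Let $U\subset V$ with $\dim U\le R$. Let $\mu$ be a probability measure on $\mathbb P(U)$, and let $L:V\to\mathbb R^R$ be linear with $\mu$-null kernel. Let $T_n(y):U\to V$ be linear maps that depend linearly on $y\in\mathbb R^R$. Suppose that, for almost every $y$, the measures $T_n(y)\mu$ are defined and converge to $\mu$. Then, for $k=\kappa(R)$,*
$$\int s_k\bigl(y\mapsto LT_n(y)z\bigr)\,d\mu(z)\longrightarrow0.\tag{1}$$
*Suppose in addition that there are subspaces $0=K^0\subset\cdots\subset K^R$ of $V$, with consecutive dimensions differing by at most one, such that $U\subset K^R$ and $T_n(y)(U\cap K^r)\subset K^r$ for all $n,y,r$. Then (1) holds for $k=1$.*

*Proof.* It suffices to find, within any subsequence, a further one along which (1) holds. Decompose $\mu=\sum_{E\in\mathcal E}\mu_E$, and let $p_E>0$ be the mass of $\mu_E$. For each $E$, the linear family $y\mapsto T_n(y)|_E$ is non-zero. Divide it by its norm. By a diagonal argument, we may assume that for every $E$ these normalized families converge to a non-zero linear family $T_E(y):E\to V$.

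*The limits permute the pieces.* For almost every $y$, we have $T_n(y)\mu\to\mu$ and $T_E(y)\ne0$ for all $E$. Call such $y$ good. Scalars do not affect push-forwards, so for good $y$, Lemma 1(b) and summability of the masses give
$$\mu=\sum_E T_E(y)\mu_E .$$
Put $\pi_y(E):=T_E(y)E$. By uniqueness in Lemma 1(a), $\pi_y$ maps $\mathcal E$ to itself, and
$$\mu_F=\sum_{E:\,\pi_y(E)=F}T_E(y)\mu_E,\qquad p_F=\sum_{E:\,\pi_y(E)=F}p_E .$$
If $\pi_y$ were not injective, squaring the second identity and summing would give $\sum_Fp_F^2>\sum_Ep_E^2$, which is absurd. Hence $T_E(y)\mu_E=\mu_{\pi_y(E)}$. The same identity shows that every bounded function $d$ on $\mathcal E$ satisfies
$$\sum_Ep_E\,d(\pi_y(E))=\sum_Ep_E\,d(E).\tag{2}$$
Take $d=\dim$. Since $\dim\pi_y(E)\le\dim E$ for every $E$, equality holds for every $E$. So each $T_E(y)$ is injective.

*Each limit family has small dimension.* Fix $E$. As $\mathcal E$ is countable, there is $F\in\mathcal E$ for which the set $Y$ of good $y$ with $\pi_y(E)=F$ has positive Lebesgue measure. This set spans $\mathbb R^R$, so $T_E(y)E\subset F$ for all $y$. Choose $y_0\in Y$ and define
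$$S(y):=T_E(y_0)^{-1}T_E(y):E\to E .$$
For $y\in Y$ this map preserves $\mu_E$. Thus, in the inner product of Lemma 1(c), $S(y)^*S(y)$ is scalar. That is a polynomial condition on $y$, so it holds for all $y$. By the Hurwitz–Radon theorem, the linear space $\{T_E(y)\}_y$ has dimension at most $\rho(\dim E)\le\kappa(R)$.

Under the additional hypothesis, $T_E(y)(E\cap K^r)\subset K^r$. For good $y$, injectivity shows that $d_r(E):=\dim(E\cap K^r)$ does not decrease under $\pi_y$. By (2), it is preserved. Choose $r$ with $d_r(E)=1$. Every $T_E(y)$ then maps the line $E\cap K^r$ into the line $F\cap K^r$. A similarity that vanishes on a line is zero, so $\{T_E(y)\}_y$ has dimension one.

*Conclusion.* For $z\in E$, the normalized matrices $y\mapsto LT_n(y)z$ converge to $y\mapsto LT_E(y)z$, which has rank at most $k$. This limit is non-zero for $\mu_E$-almost every $z$, because $T_E(y_0)\mu_E=\mu_F\le\mu$ and $L$ has $\mu$-null kernel. The function $s_k$ is bounded, scale invariant and continuous away from zero. Dominated convergence gives (1). ∎

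**Lemma 3.** *For $H\ne0$, let $\psi(H):=\mathbb E|\cos\angle(H\xi,H\xi')|$, with $\xi,\xi'$ independent standard Gaussians. If $\operatorname{rank}H\le k$, then $\psi(H)\ge c_k$, with equality when $H$ has $k$ equal non-zero singular values.*

*Proof.* By rotation invariance and dominated convergence, $\psi$ is a continuous function of the ratios $\sigma_r/\sigma_1$. The equality case and the case $k=1$ are immediate. Let $k\ge2$. By continuity, assume that $\Lambda=\operatorname{diag}(\sigma_1^2,\dots,\sigma_k^2)$ is positive definite.

The Gram matrix of $H\xi,H\xi'$ has the law of $S=X\Lambda X^\top$, where $X$ is a standard Gaussian $2\times k$ matrix. Given its eigenvalues $\lambda_1\ge\lambda_2$, its orientation is uniform. With $u=(\lambda_1-\lambda_2)/(\lambda_1+\lambda_2)$, the conditional expectation of the absolute cosine is
$$\frac2\pi\int_0^{\pi/2}\frac{u\sin\theta}{\sqrt{1-u^2\cos^2\theta}}\,d\theta=\frac2\pi\arcsin u .$$
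For positive definite $2\times2$ matrices write $\bar S=S/\sqrt{\det S}$. The expression above increases with $\operatorname{tr}\bar S=2/\sqrt{1-u^2}$. So it suffices to show that $\operatorname{tr}\bar S$ is stochastically smallest when $\Lambda=I$.

Write $X=G^{1/2}O$, where $G=XX^\top$ is independent of $O$. With $C=O\Lambda O^\top$, we have $\operatorname{tr}\bar S=\operatorname{tr}(\bar G\bar C)$. Relative to the congruence invariant measure $(\det G)^{-3/2}dG$, the Wishart matrix $G$ has density proportional to $(\det G)^{k/2}e^{-\operatorname{tr}G/2}$. Integrating out the scale shows that $\bar G$ has density proportional to $(\operatorname{tr}\bar G)^{-k}$, relative to an $SL_2(\mathbb R)$-invariant measure.

For fixed $C$ and $t$, the sets $\{\operatorname{tr}(\bar G\bar C)\le t\}$ and $\{\operatorname{tr}\bar G\le t\}$ are congruent, so they have the same finite invariant measure. The second is a superlevel set of the density, and therefore has at least as much probability. Since $\Lambda=I$ gives $C=I$, the claim follows. ∎

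### A.3 Proof of Theorem 1

Let $k=\kappa(R)$ for the first part and $k=1$ for the second.

**Step 1: a compact space of infinite chains.** For $n\ge0$, put $V_n:=(\mathbb R^R)^{\otimes(n+1)}$. Let $A_n(y):V_n\to V_{n-1}$ contract the last mode with $y$. For a sequence $x=(x_1,x_2,\dots)$ and $l\le n$, write
$$P_{l,n}(x):=A_{l+1}(x_{l+1})\cdots A_n(x_n).$$
A *chain* consists of means $a_n\in\mathbb R^R$ with $\|a_n\|\le B$, subspaces $K_n\subset V_n$ of dimension at most $R$, and probability measures $\nu_n$ on $\mathbb P(V_n)$ carried by $K_n$. We require that, for every $n\ge1$,
$$A_n(x_n)Z_n\sim\nu_{n-1}\quad\text{when }Z_n\sim\nu_n\text{ and }x_n\sim\mathcal N(a_n,I)\text{ are independent}.\tag{3}$$
This is meaningful because a Gaussian contraction of a non-zero tensor is almost surely non-zero. For the second part of the theorem, a chain also includes subspaces $0=K_n^0\subset\cdots\subset K_n^R=K_n$, with consecutive dimensions differing by at most one, such that $A_n(y)K_n^r\subset K_{n-1}^r$ for all $y$ and $r$.

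For independent $Z_n\sim\nu_n$ and $x_l\sim\mathcal N(a_l,I)$, define
$$\delta_n:=\mathbb E\,s_k\bigl(y\mapsto P_{0,n-1}(x)A_n(y)Z_n\bigr).$$

Represent subspaces by their orthogonal projectors, and give the set $\mathcal C$ of chains the product topology. It is a subset of a countable product of compact metrizable spaces. The conditions on the subspaces are closed. So is the support condition, which reads $\int\|\Pi_{K_n}z\|^2/\|z\|^2\,d\nu_n=1$.

For continuous $\varphi$ on $\mathbb P(V_{n-1})$ and standard Gaussian $\xi$, the function $(z,a)\mapsto\mathbb E\varphi(A_n(a+\xi)z)$ is continuous, by dominated convergence and the almost sure non-vanishing noted above. Hence (3) is closed too. The same argument applies to the integrand of $\delta_n$. Thus $\mathcal C$ is compact and metrizable, and each $\delta_n:\mathcal C\to[0,1]$ is continuous.

**Step 2: on every chain, $\delta_n\to0$.** By (3) and Kolmogorov's extension theorem, we can realize all $Z_n$ and $x_n$ on one probability space so that, for every $n$, the variables $Z_n,x_1,\dots,x_n$ are independent and $Z_{n-1}=A_n(x_n)Z_n$.

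For $n'>n$, the variable $Z_n$ is a function of $Z_{n'},x_{n+1},\dots,x_{n'}$. It follows that $(x_1,\dots,x_n)$ is independent of $(Z_n,x_{n+1},x_{n+2},\dots)$. The conditional law $\mu_n^x$ of $Z_n$ given the whole sequence $x$ can therefore be chosen to depend only on $x_{n+1},x_{n+2},\dots$. For almost every $x$,
$$P_{l,n}(x)\,\mu_n^x=\mu_l^x\qquad\text{for all }l\le n.\tag{4}$$

*Stabilization.* Let $U_n\subset K_n$ be the smallest subspace carrying $\mu_n^x$. By (4), $P_{l,n}(x)U_n=U_l$. The dimensions of the $U_n$ are therefore non-decreasing, and they are at most $R$. So there is $l=l(x)$ such that $P_{l,n}(x):U_n\to U_l$ is bijective for all $n\ge l$.

For the second part, injectivity implies that $\dim(U_n\cap K_n^r)$ is non-increasing for $n\ge l$. Enlarge $l$ until these dimensions have stabilized as well. Then
$$P_{l,n}(x)(U_n\cap K_n^r)=U_l\cap K_l^r\qquad\text{for all }n\ge l\text{ and all }r.\tag{5}$$

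*Far inputs have little influence.* Let $x^{n,y}$ be $x$ with its $n$th entry replaced by $y$. Let $\Phi$ be a bounded measurable function, and let $y_n$ be an independent copy of $x_n$. Martingale convergence gives
$$\|\Phi(x^{n,y_n})-\Phi(x)\|_{L^2}\le2\,\bigl\|\Phi-\mathbb E[\Phi\mid x_1,\dots,x_{n-1}]\bigr\|_{L^2}\longrightarrow0 .$$
The density of $\mathcal N(0,I)$ relative to $\mathcal N(a_n,I)$ has $L^2$ norm at most $e^{B^2/2}$. By Cauchy–Schwarz, $\Phi(x^{n,y})\to\Phi(x)$ in $L^1$ for a single independent $y\sim\mathcal N(0,I)$.

Apply this to $\Phi(x)=\int\varphi\,d\mu_l^x$, for every $l$ and a countable dense set of continuous $\varphi$. Any subsequence of indices $n$ then has a further subsequence along which, for almost every $(x,y)$,
$$\mu_l^{x^{n,y}}\longrightarrow\mu_l^x\qquad\text{for all }l.\tag{6}$$

*Applying rigidity.* The law of $x^{n,y}$ is absolutely continuous with respect to that of $x$, so (4) holds almost surely at $x^{n,y}$ too. By Fubini's theorem, for almost every $x$ all the preceding statements hold for almost every $y$. Fix such an $x$, put $l=l(x)$, and for $n>l$ define
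$$T_n(y):=P_{l,n}(x^{n,y})\circ\bigl(P_{l,n}(x)|_{U_n}\bigr)^{-1}:U_l\to V_l .$$
This map is linear in $y$. Since $\mu_n^x$ does not depend on $x_n$, equations (4) and (6) give, for almost every $y$,
$$T_n(y)\mu_l^x=P_{l,n}(x^{n,y})\,\mu_n^x=\mu_l^{x^{n,y}}\longrightarrow\mu_l^x .$$
The map $L:=P_{0,l}(x)$ has $\mu_l^x$-null kernel, by (4). In the second part, (5) yields $T_n(y)(U_l\cap K_l^r)\subset K_l^r$. Lemma 2 therefore applies, and along our subsequence
$$\mathbb E\Bigl[s_k\bigl(y\mapsto P_{0,n-1}(x)A_n(y)Z_n\bigr)\Bigm|x\Bigr]=\int s_k\bigl(y\mapsto LT_n(y)z\bigr)\,d\mu_l^x(z)\longrightarrow0 .$$
By dominated convergence, $\delta_n\to0$ along that subsequence. The initial subsequence was arbitrary, so $\delta_n\to0$.

**Step 3: a uniform length.** There is $q=q(R,B,\epsilon)$ such that no probability measure $Q$ on $\mathcal C$ satisfies
$$\int\delta_n\,dQ\ge\epsilon\qquad\text{for all }1\le n\le q.\tag{7}$$
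Otherwise, choose such a measure for each $q$ and take a weak limit point $Q$. By Step 1, it satisfies $\int\delta_n\,dQ\ge\epsilon$ for every $n$. This contradicts Step 2 and dominated convergence.

**Step 4: from a tree to a random chain.** We show that $M=2^q$ suffices. In the second part, fix any binary tree, noting that tensor rank bounds all matricization ranks.

The matricization according to a single mode has rank at most $R$. Hence $f$ depends on each input only through its orthogonal projection onto a subspace of dimension at most $R$. Projecting, and padding with zeros if necessary, we may assume that $D_n=R$ for all $n$. This preserves the hypotheses and the non-zero singular values of every $H_{ij}$.

Suppose that $J:=\{j:\Delta_k(i,j)\ge\epsilon\}$ has at least $2^q$ elements. Suppress the root, and hang the tree from leaf $i$. The leaf set of each branch is a node of the original tree or the complement of one, so its matricization has rank at most $R$.

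Start from $C_0=[N]\setminus\{i\}$. For $n=1,\dots,q$, descend within $C_{n-1}$ to the first vertex at which both branches meet $J$. Let $C_n$ be a branch containing at least half of $J\cap C_{n-1}$, and choose $j_n\in J$ from the other branch. This is possible because $|J\cap C_{n-1}|\ge2^{q-n+1}\ge2$. With $j_0:=i$, the set $C_n$ contains $j_{n+1},\dots,j_q$ and none of $j_0,\dots,j_n$.

Contract all modes other than $j_0,\dots,j_q$ with their random inputs. This gives a random tensor $\mathcal W'\in V_q$ that is almost surely non-zero. We build a chain from it.

- Use the means of the inputs $j_1,\dots,j_q$, followed by zeros.
- For $n\ge q$, let $\nu_n$ be the point mass at $\mathcal W'\otimes e_1^{\otimes(n-q)}$, and let $K_n$ be the line this tensor spans.
- For $n<q$, define $\nu_n$ by (3). Let $K_n$ be the column space of the matricization of $\mathcal W'$ according to its first $n+1$ modes. Up to transposition, that matrix arises from the matricization of $\mathcal W$ according to $C_n$ by linear maps on both sides, so $\dim K_n\le R$.

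In the second part, write $\mathcal W$ as a sum of $R$ outer products. Let $w_n^s$ be the factor of the $s$th product in mode $j_n$, with $w_n^s:=e_1$ for $n>q$. Use instead the subspaces
$$K_n^r:=\operatorname{span}\{w_0^s\otimes\cdots\otimes w_n^s:s\le r\},\qquad K_n:=K_n^R .$$
They satisfy the required inclusions, and $K_n$ carries $\nu_n$.

In either case the chain depends measurably on the contracted inputs. Its law $Q$ satisfies $\int\delta_n\,dQ=\Delta_k(i,j_n)\ge\epsilon$ for $1\le n\le q$, which contradicts Step 3. Taking the larger of the two values of $M$ covers both parts. ∎

### A.4 Proof of Proposition 1

We use only the required number of initial coordinates of each input. Put $k=\kappa(R)$, and choose $m\le R$ with $\rho(m)=k$. The Hurwitz–Radon theorem provides a linear map $S:\mathbb R^k\to\mathbb R^{m\times m}$ with $S(y)^\top S(y)=\|y\|^2I$.

Choose a leaf $i$ of depth $h\ge\log_2N$. Going up from $i$, choose leaves $j_1,\dots,j_h$, one in each sibling subtree. Define
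$$f(x)=x_i^\top S(x_{j_1})\cdots S(x_{j_h})e_1\prod_{n\notin\{i,j_1,\dots,j_h\}}(x_n)_1 .$$
A node containing $i$ cuts the matrix product once, so its matricization has rank at most $m$. Any other node contains at most one of the $j_n$, so its matricization has rank at most $k\le m$. Almost everywhere, $H_{ij_n}$ is a non-zero multiple of an isometry $\mathbb R^k\to\mathbb R^m$. This proves the first claim.

If $R\le15$, then $k\in\{1,2,4,8\}$. Identify $\mathbb R^k$ with the normed division algebra of that dimension. Let $f$ be the real part of the product of the inputs, bracketed according to the tree. It depends linearly on the partial product at each node, so all ranks are at most $k\le R$.

Multiplication by a non-zero element is a similarity. Hence, fixing non-zero values for all but two inputs $u,v$ leaves the form
$$\langle w,(S_1u)(S_2v)\rangle=\langle w\,\overline{S_2v},\,S_1u\rangle,$$
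where $w\ne0$ and $S_1,S_2$ are non-zero similarities. The matrix of this form is a non-zero similarity. ∎

### A.5 Proof of Theorem 2

**Lower bounds.** Let $k=\kappa(R)$, or $k=1$ in the case of tensor rank. We have $\mathrm{Reg}(i,j)=\mathbb E\psi(H_{ij})$ and $\operatorname{rank}H_{ij}\le R$. Fix $\epsilon>0$. By Lemma 3 and uniform continuity in the normalized singular values, there is $\eta>0$ such that $\psi(H)\ge c_k-\epsilon$ whenever $\operatorname{rank}H\le R$ and $s_k(H)\le\eta$. Markov's inequality gives
$$\mathrm{Reg}(i,j)\ge c_k-\epsilon-\Delta_k(i,j)/\eta .$$
By Theorem 1,
$$\overline{\mathrm{Reg}}\ge c_k-2\epsilon-\frac{M(R,0,\epsilon\eta)}{N-1}.$$
Let $N\to\infty$ and then $\epsilon\to0$. Since $c_1=1$, this also proves the claim on tensor rank.

For a standard Gaussian $g\in\mathbb R^k$, we have $\sqrt{2/\pi}=\mathbb E|g_1|=c_k\,\mathbb E\|g\|\le c_k\sqrt k$. With $\kappa(R)\le2\log_2(2R)$, this gives the leftmost inequality. For $R\le15$, Proposition 1 attains $c_{\kappa(R)}$ for every pair. The three stated limits are $c_2$, $c_4$ and $c_8$.

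**Upper bound.** Now put $k=\lfloor\log_2R\rfloor+1$. We show that $r_N\le3/\sqrt k$. This is trivial for $k\le9$, so assume $k>9$.

Consider the Clifford algebra generated by $e_1,\dots,e_k$, with $e_a^2=1$ and $e_ae_b=-e_be_a$ for $a\ne b$. Declare its $2^k$ ordered monomials orthonormal, and identify $\mathbb R^k$ with the span of the generators. Order the leaves so that every node is an interval, and set
$$f_w(x)=\langle w,\;x_1x_2\cdots x_N\rangle .$$
The partial product at a node lies in either the even or the odd part of the algebra, according to the size of the node. All ranks are therefore at most $2^{k-1}\le R$. Draw $w$ from the standard Gaussian distribution, so that $f_w\ne0$ almost surely.

Fix $i<j$ and the other inputs, which we may normalize to unit length. Left or right multiplication by a unit vector $u\in\mathbb R^k$ is a symmetric involution, hence orthogonal. Also, $uv=(2\langle u,v\rangle u-v)u$ for $v\in\mathbb R^k$. Moving the intermediate factors to the right of $x_j$ thus gives
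$$f_w=\langle\tilde w,\;x_i\,(Ox_j)\rangle,$$
where $O$ is orthogonal and $\tilde w$ is standard Gaussian. So $H_{ij}=GO$, with $G_{ab}=\langle\tilde w,e_ae_b\rangle$.

The matrix $G$ is a standard Gaussian multiple of $I$, plus an independent antisymmetric matrix with i.i.d. standard Gaussian entries above the diagonal. Its law is invariant under transposition and orthogonal conjugation. Therefore $\mathbb E_w\overline{\mathrm{Reg}}=\mathbb E|\cos\angle(g,g')|$, where
$$g=Ge_1,\qquad g'=t\,Ge_1+\sqrt{1-t^2}\,Ge_2 ,$$
and $t$, independent of $G$, is the cosine between two uniform directions. Both $g$ and $g'$ are standard Gaussian, and $\mathbb Et^2=1/k$.

The inner product $\langle Ge_1,Ge_2\rangle=\sum_{a\ge3}G_{a1}G_{a2}$ has mean zero given $g$, and second moment $k-2$. Since $\mathbb E\|g\|^4=k(k+2)$,
$$\mathbb E\langle g,g'\rangle^2=(k+2)+(1-1/k)(k-2)\le2k .$$
Using Cauchy–Schwarz twice, together with $\mathbb E\|g\|^{-4}=1/((k-2)(k-4))$, we obtain
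$$\mathbb E_w\overline{\mathrm{Reg}}\le\sqrt{\frac{2k}{(k-2)(k-4)}}\le\frac3{\sqrt k}\le\frac3{\sqrt{\log_2R}} .$$
Some $w$ with $f_w\ne0$ meets this bound. ∎
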